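# Risk Estimation via Debiased Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Broadie, Du and Moallemi estimate a risk measure $\mathbb E[f(L)]$ by regressing simulated losses from $n$ scenarios on $d$ basis functions and substituting the fit into $f$. For Lipschitz $f$, they bound the mean squared error (MSE) by a model error term plus $O(n^{-1+\delta})$. The worst-case sampling error of that method is of order $d/n$. From the same data we construct an estimator with the same model error term and a sampling error of order $D/n$, where $D=R/\log(1+R/\sqrt d)$. Here the basis is divided into one or more independent groups, and $R$ is the expected largest squared norm of a group. For every basis $D=O(d/\log d)$, and for many small groups $D=O(\sqrt d)$. Only moment conditions are required. A matching minimax lower bound holds for additive step bases with any number and size of groups.

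## 1. Introduction

In nested simulation, an outer stage draws market scenarios and an inner stage produces a noisy valuation of the portfolio in each one. Inner samples are expensive, so it is natural to pool them across scenarios. Broadie et al. (2011) do this by least squares on $d$ basis functions, which works with as little as one inner sample per scenario. Their main result, Corollary 2, states that if $f$ has Lipschitz constant $U$, then under exponential moment and sub-Gaussian assumptions,

$$\mathbb E\big[(\hat\alpha_{\rm REG}-\alpha)^2\big]\le U^2\,\mathbb E[M^2]+O(n^{-1+\delta})\qquad\text{for every }\delta>0. \tag{1}$$

Here $\alpha=\mathbb E[f(L)]$, and $M$ is the part of the loss $L$ that the basis does not capture.

The first term can be reduced by enlarging the basis, so the dependence of the second term on $d$ matters. Regression theory now shows that the coefficients can be estimated with squared error of order $d/n$ under weak moment conditions (Hsu and Sabato, 2016; Oliveira, 2016). The benchmark to beat is therefore $d/n$, rather than $n^{-1+\delta}$. We show that the risk measure can be estimated more accurately than the coefficients, for every basis and every Lipschitz $f$. Our contributions are as follows.

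1. *We replace the factor $d$ by a smaller effective dimension.*

   Theorem 1 gives a finite-sample bound with sampling error of order $D/n$. The model error term is exactly that of (1). No sub-Gaussian condition is used, and nothing is assumed about a density of the loss.

2. *We show that independence among risk factors gives a polynomial gain.*

   With $Q$ independent factors and $J$ step functions per factor, $d$ is of order $QJ$, while $D$ is of order $J/\log(1+\sqrt{J/Q})$. This is of order $\sqrt d$ once $Q\ge J$. The order $\sqrt d$ also holds for asset-by-asset polynomial bases and for the full quadratic basis in Gaussian factors.

3. *We prove matching lower bounds.*

   For step bases, the order $D/n$ is minimax for all $Q$ and $J$. With one inner sample per scenario, the model error term is unavoidable as well.

4. *We give a plug-in form of the estimator.*

   It evaluates a smoothed risk measure once, at a coefficient vector formed with complex random weights. It satisfies the same bound up to an $o(1/n)$ term.

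### 1.1. Literature Review

Standard nested simulation is analyzed by Gordy and Juneja (2010). Regression methods subsequent to Broadie et al. (2011) include kernel smoothing (Hong et al., 2017), kernel ridge regression (Wang et al., 2024) and least squares on sieves (Liu et al., 2023). All of them substitute a fitted loss into $f$. Proposition 1 below shows that, for least squares, substitution does incur the factor $d$.

Multilevel methods use a different sampling design. With a budget of $k$ inner samples, they attain MSE $O(k^{-1}\log^2k)$ for Lipschitz $f$, and $O(k^{-1})$ under further regularity (Giles, 2018; Giles and Haji-Ali, 2019; Liang et al., 2026). They require inner sample sizes that grow without bound. We keep the design of Broadie et al., with a common inner sample size that may equal one. Our optimality statements concern that design.

For arbitrary Lipschitz functions of a $d$-dimensional parameter, $d/n$ is the minimax order (see Koltchinskii and Li, 2023). Any gain must therefore use the form of the risk measure. Two special cases are known.

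- For one group of step functions and $f(x)=|x|$, the logarithmic gain is essentially that of Cai and Low (2011), following Lepski et al. (1999). Zhou et al. (2021) extend it to non-Gaussian noise.
- For linear functions of Gaussian factors, $\alpha$ depends only on the norm of the coefficient vector. The factor $\sqrt d$ is then familiar from the estimation of signal strength (Dicker, 2014; Kong and Valiant, 2018).

To our knowledge, the bound for arbitrary bases and the sharp transition between these two cases are new.

Several of our tools are borrowed. Approximating a nonsmooth function by one that can be estimated without bias is the approach of Lepski et al. (1999). Taylor corrections by U-statistics appear in Robins et al. (2008), Zhou et al. (2021) and Chang and Kuchibhotla (2026). Our correction is a version of the Poisson estimator (see Beskos et al., 2006), and its variance follows from an identity of Last and Penrose (2011). Removing bias through complex arguments goes back at least to Stefanski (1989). The lower bounds use Ingster's random sign prior (Ingster and Suslina, 2003) and Gaussian smoothing of lattices (Micciancio and Regev, 2007).

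## 2. Problem Formulation

A scenario $\omega$ has a known distribution, and the portfolio loss in that scenario is $L(\omega)$. The target is $\alpha\triangleq\mathbb E[f(L(\omega))]$. We observe i.i.d. pairs $(\omega^{(i)},Y_i)$, $i=1,\dots,n$, where $Y_i$ is the average of $m$ inner samples in scenario $\omega^{(i)}$.

As in Broadie et al. (2011), effort is measured by $k=mn$, and expectations over $\omega$ that require no inner simulation are treated as exact. The letters $c$ and $C$ denote positive absolute constants. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm.

**Assumption F1.** *The function $f$ is Lipschitz with constant $U$.*

**Assumption A1.** *We have $\mathbb E[Y\mid\omega]=L(\omega)$ and $\mathbb E[L^2]\le B^2$.*

### 2.1. The Regression Estimator

Let $\Phi(\omega)\in\mathbb R^d$ be the row vector of basis functions.

**Assumption A2.** *The basis is orthonormal, $\mathbb E[\Phi^\top\Phi]=I$, and $\kappa\triangleq\sup_{\|u\|=1}\mathbb E[(\Phi u)^4]$ is finite.*

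The best coefficient vector is $r^*\triangleq\mathbb E[\Phi^\top L]$, and the model error is $M\triangleq L-\Phi r^*$.

**Assumption A3.** *For some $\tau>0$, $\ \Sigma\triangleq\mathbb E[(Y-\Phi r^*)^2\,\Phi^\top\Phi]\preceq\tau^2I$.*

In the notation of Broadie et al., $\Sigma=\Sigma_M+\Sigma_v/m$. The hypotheses of their Corollary 2 imply A1–A3 for some finite $B$ and $\tau$. Their estimator is $\hat\alpha_{\rm REG}=\mathbb E_\omega[f(\Phi(\omega)\hat r)]$, where $\hat r$ is the least squares fit.

### 2.2. Independent Groups

Write $\Phi=(\Phi_1,\dots,\Phi_Q)$, where the random vectors $\Phi_1(\omega),\dots,\Phi_Q(\omega)$ are independent. This is no restriction, since $Q=1$ is always allowed. Define

$$R\triangleq\mathbb E\Big[\max_j\|\Phi_j\|^2\Big],\qquad \Lambda\triangleq\log\Big(1+\frac R{\sqrt d}\Big),\qquad D\triangleq\frac R\Lambda .$$

We have $1\le R\le d$. Since $x/(1+x)\le\log(1+x)\le x$, and $D$ increases with $R$,

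$$\sqrt d\le D\le\min\Big\{\sqrt d+R,\ \frac{2d}{\log(1+d)}\Big\}. \tag{2}$$

## 3. The Debiased Regression Algorithm

The algorithm smooths $f$, fits a preliminary regression, and then estimates the smoothed risk measure without bias.

**Smoothing.** Let $\xi$ be independent of $\omega$, with the density of Bohman (1960),

$$\varrho(x)=\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2}.$$

Its characteristic function $\hat\varrho$ is the autocorrelation of $\sqrt2\cos(\pi u)\mathbb I_{\{|u|\le1/2\}}$. Hence $\hat\varrho$ vanishes outside $[-1,1]$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=\pi^2$.

Call a positive function $w(\omega)$ *admissible* if $\mathbb E[w^2]<\infty$ and $\nu\triangleq2\sup_\omega\|\Phi\|^2/w^2<\infty$. Our default choice is

$$w\triangleq2\sqrt{\frac{2R+T}{\Lambda}},\qquad T\triangleq\sum_{j=1}^Q\|\Phi_j\|^2\,\mathbb I_{\{\|\Phi_j\|^2>2R\}}. \tag{3}$$

With $s\triangleq32\tau/\sqrt n$, the smoothed risk measure is

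$$G(r)\triangleq\mathbb E\big[f\big(\Phi(\omega)r+s\,w(\omega)\,\xi\big)\big].$$

**Preliminary regression.** Divide the last $\lfloor n/2\rfloor$ observations into blocks of size $n_0=\lceil C_0\kappa d\rceil$, where $C_0$ is a large absolute constant. Compute a least squares fit on each complete block. For each fit, find the smallest ball centered at it that contains more than half of the fits. Let $r_0$ be a fit whose ball is smallest. If there is no complete block, set $r_0=0$. This selection rule is that of Hsu and Sabato (2016).

**Correction.** Draw an independent Poisson variable $N$ with mean $\lambda\triangleq n/4$. If $N>n/2$, return $f(0)$. Otherwise, set $X_i\triangleq\Phi(\omega^{(i)})^\top(Y_i-\Phi(\omega^{(i)})r_0)$ and

$$\hat G\triangleq\sum_{I\subset\{1,\dots,N\}}\lambda^{-|I|}\,\nabla^{|I|}G(r_0)[X_i:i\in I]. \tag{4}$$

The *debiased* estimator $\hat\alpha_{\rm DB}$ is the projection of $\hat G$ onto $[f(0)-UB,\,f(0)+UB]$. This interval contains $\alpha$.

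**Plug-in form.** The sum (4) can be avoided. Let $\vartheta_i$ be independent angles with density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. With $b\triangleq\tau\sqrt{2n/\nu}$, put

$$W\triangleq r_0+\frac2\lambda\sum_{i=1}^Ne^{\mathrm i\vartheta_i}X_i\,\mathbb I_{\{\|X_i\|\le b\}}\in\mathbb C^d .$$

The estimator $\hat\alpha_{\rm PI}$ is defined as above, with $\operatorname{Re}G(W)$ in place of $\hat G$. Lemma 1 shows that $G$ extends to $\mathbb C^d$.

When $T\equiv0$, as for step bases, the bandwidth $h=sw$ is constant, and Fourier inversion gives

$$G(z)=\frac1{2\pi}\int f(y)\int_{-1/h}^{1/h}\hat\varrho(hu)\,e^{-\mathrm iuy}\prod_{j=1}^Q\mathbb E\big[e^{\mathrm iu\Phi_jz_j}\big]\,du\,dy .$$

Only expectations over individual groups are then needed.

## 4. Analysis

Section 4.1 gives the upper bounds and Section 4.2 the lower bounds. The proofs are in Appendix A.

### 4.1. Upper Bounds

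Let $\omega'$ be an independent copy of $\omega$, and mark functions of $\omega'$ with a prime. Define

$$K\triangleq\Phi\,\Phi'^\top,\qquad \Psi(x;a)\triangleq a\big(e^{|x|/a}-1\big),\qquad V(w)\triangleq\pi^2\mathbb E[w^2]+\mathbb E[\Psi(K;ww')].$$

The two terms of $V(w)$ will account for the smoothing bias and the variance.

**Lemma 1.** *Suppose that F1, A1 and A2 hold and that $w$ is admissible. Then $G$ extends to an entire function. For all $r\in\mathbb R^d$ and $j\ge1$,*

$$(G(r)-\alpha)^2\le U^2\big(\mathbb E[M^2]+\|r-r^*\|^2+\pi^2s^2\mathbb E[w^2]\big), \tag{5}$$

$$s^{2j}\|\nabla^jG(r)\|^2\le U^2s^2\,\mathbb E\Big[ww'\Big(\frac{|K|}{ww'}\Big)^j\Big]. \tag{6}$$

The error of least squares is governed by $\|\Phi\|^2$, whose mean is $d$. In contrast, (6) involves the inner product $K$ between two independent scenarios, whose root mean square is only $\sqrt d$. The next lemma controls the tails of $K$ using only second moments of the basis.

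**Lemma 2.** *For every orthonormal basis, the weight (3) is admissible and satisfies $V(w)\le300D$.*

The preliminary regression needs only to be roughly correct.

**Lemma 3.** *Under A1–A3, $\ \mathbb P\big(\|r_0-r^*\|>\tau/\sqrt\kappa\big)\le2e^{-cn/(\kappa d)}$.*

These lemmas lead to our main result.

**Theorem 1.** *Suppose that F1 and A1–A3 hold. Then, for every $n\ge1$,*

$$\mathbb E\big[(\hat\alpha_{\rm DB}-\alpha)^2\big]\le U^2\,\mathbb E[M^2]+\frac{CU^2\tau^2}{n}\cdot\frac{R}{\log(1+R/\sqrt d)}+CU^2B^2e^{-cn/(\kappa d)}. \tag{7}$$

*For any other admissible weight, (7) holds with $V(w)$ in place of $D=R/\log(1+R/\sqrt d)$.*

*If A3 is replaced by $\mathbb E[Y^2\Phi^\top\Phi]\preceq\tau^2I$ and the algorithm uses $r_0=0$, then (7) holds with last term $4U^2B^2e^{-n/12}$.*

By (2), the second term of (7) is of smaller order than $d/n$ for every sequence of bases with $d\to\infty$. The third term is absorbed by the second once $n\ge C\kappa d\log(2+nB^2/\tau^2)$. The final statement of the theorem covers bounded payoffs, and it can be informative even when $n<d$.

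The algorithm uses the bounds $\tau$ and $B$. For a fixed problem, as in (1), they need not be known.

**Corollary 1.** *Fix $\epsilon>0$. There is an estimator that uses neither $\tau$ nor $B$ and that, for every problem satisfying F1 and A1–A3, obeys*

$$\mathbb E\big[(\hat\alpha-\alpha)^2\big]\le U^2\,\mathbb E[M^2]+\frac{CU^2(\|\Sigma\|_{\rm op}+\epsilon)D}{n}+o(1/n).$$

The plug-in form pays one additional term for its truncation.

**Theorem 2.** *Under F1 and A1–A3, the estimator $\hat\alpha_{\rm PI}$ satisfies (7) with the additional term*

$$4U^2\tau^2\,\mathbb P\big(\|\Phi\|\,|Y-\Phi r^*|+\tau\|\Phi\|^2>b\big).$$

*For each fixed problem this term is $o(1/n)$.*

### 4.2. Lower Bounds

We first record that a better analysis of least squares could not give Theorem 1.

**Proposition 1.** *Suppose that A2 holds, $f(x)=x^+$, $L\equiv0$, and $Y\sim N(0,\tau^2)$ independently of $\omega$. Then*

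$$\liminf_{n\to\infty}n\,\mathbb E\big[(\hat\alpha_{\rm REG}-\alpha)^2\big]\ge\frac{\tau^2(\mathbb E\|\Phi\|)^2}{2\pi}.$$

The factor $(\mathbb E\|\Phi\|)^2$ is of order $d$ in all the examples below.

Fix the scenario distribution, $m$, and a basis satisfying A2. A *problem* is a conditional law of the inner samples given $\omega$. Let $\mathcal P$ be the class of problems satisfying A1, A3 and $\mathbb E[M^2]\le\eta^2$. Define

$$\mathcal M(f)\triangleq\inf_{\hat\alpha}\sup_{\mathcal P}\mathbb E\big[(\hat\alpha-\alpha)^2\big],$$

where the infimum includes randomized estimators.

The *$(Q,J)$ step basis* is defined for $Q\ge1$ and $J\ge2$ as follows. Let $\omega$ be uniform on $[0,1]^Q$, and cut $[0,1]$ into $J$ equal cells. The first group is an orthonormal basis of the step functions of $\omega_1$. For $j\ge2$, group $j$ is an orthonormal basis of the mean-zero step functions of $\omega_j$. Then

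$$d=1+Q(J-1),\qquad R=J,\qquad\|\Phi\|^2\equiv d.$$

Let $\hat\Gamma\triangleq n^{-1}\sum_i\Phi(\omega^{(i)})^\top\Phi(\omega^{(i)})$.

**Theorem 3.** *Suppose that $B\ge\tau$, $n\ge100d$ and $\mathbb P(\hat\Gamma\preceq4I)\ge1/2$.*

*(a) For every basis and $f(x)=x^+$, $\ \mathcal M(f)\ge c\,\tau^2(\mathbb E\|\Phi\|)^2/(n\sqrt d)$.*

*(b) For every $(Q,J)$ step basis, there is a $1$-Lipschitz $f$, which may depend on $Q,J,n,\tau$, with $\mathcal M(f)\ge c\,\tau^2D/n$.*

*(c) If $m=1$, $\eta\le\tau/2$ and the law of $\omega$ has no atoms, then $\mathcal M(f)\ge\eta^2/32$ for every basis and $f(x)=x^+$.*

The condition on $\hat\Gamma$ holds whenever $n\ge\mathbb E\|\Phi\|^4$, by Chebyshev's inequality in the Frobenius norm. Theorems 1 and 3 together determine the minimax order.

**Corollary 2.** *Consider the $(Q,J)$ step basis with $m=1$, $2\eta\le\tau\le B$ and $n\ge CJd\log(2nB^2/\tau^2)$. Then, up to absolute constants,*

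$$\sup_{f\ 1\text{-Lipschitz}}\mathcal M(f)\ \asymp\ \eta^2+\frac{\tau^2}{n}\cdot\frac{J}{\log\big(1+\sqrt{J/Q}\big)} .$$

Increasing the number of risk factors from $1$ to $J$ thus raises the optimal sampling error by a factor of order $\log J$. For least squares, it raises the error by a factor of order $J$.

## 5. Examples

### 5.1. Many Small Groups

In the multi-asset experiments of Broadie et al., each nonconstant basis function depends on one asset or one pair of assets, and the assets fall into independent sets. Center these functions, orthonormalize within each set, and put the constant in the first group. This gives the structure of Section 2.2.

Suppose that $\sum_j\mathbb E\|\Phi_j\|^4\le Ad$ for a fixed $A$. This holds, for example, for polynomials of fixed degree in each of $Q$ i.i.d. lognormal prices. Then $R\le\sqrt{Ad}$, so $D\le(1+\sqrt A)\sqrt d$. Hölder's inequality also gives

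$$(\mathbb E\|\Phi\|)^2\ge\frac{d^3}{\mathbb E\|\Phi\|^4}\ge\frac d{1+A}.$$

For every such basis and all large $n$, the minimax sampling error for the expected excess loss is therefore of order $\tau^2\sqrt d/n$. The worst-case error of least squares is at least of order $\tau^2d/n$.

### 5.2. The Full Quadratic Basis

The span underlying the delta-gamma approximation contains all cross products. A different weight handles it.

**Proposition 2.** *Let $\omega\sim N(0,I_p)$, and let $\Phi$ be an orthonormal basis of the polynomials of degree at most two. Then $w=2(p+\|\omega\|^2)/\sqrt p$ is admissible, $V(w)\le400\sqrt d$, and $(\mathbb E\|\Phi\|)^2\ge d/6$.*

By Theorems 1 and 3(a), the minimax sampling error for large $n$ is again of order $\tau^2\sqrt d/n$.

### 5.3. A Growing Basis

Let $\omega$ be uniform on $[0,1]^Q$ and $L=\sum_jL_j(\omega_j)$. Suppose that the squared Lipschitz constants of the $L_j$ sum to at most one, and that $\mathbb E[Y^2\mid\omega]\le1$. The $(Q,J)$ step basis then has $\mathbb E[M^2]\le J^{-2}$ and $D\le\sqrt{QJ}+J$.

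For $Q\le n^2$, take $J\ge2$ of order $\min\{n^{1/3},(n/\sqrt Q)^{2/5}\}$. The final statement of Theorem 1 gives

$$\mathbb E\big[(\hat\alpha_{\rm DB}-\alpha)^2\big]\le CU^2\big(n^{-2/3}+(\sqrt Q/n)^{4/5}\big).$$

Balancing the model error against $d/n$ would give only $(Q/n)^{2/3}$.

## 6. Conclusion

For Lipschitz risk measures, substituting a least squares fit does not make the best use of the simulation data. Smoothing followed by an unbiased correction keeps the same model error term and replaces $d$ by $R/\log(1+R/\sqrt d)$. Step bases show that this expression is sharp throughout the range from $\sqrt d$ to $d/\log d$.

These results concern worst-case orders of magnitude, with cost measured in inner samples. We have not optimized the constants, tested the method numerically, or bounded the cost of the outer integration for a general basis.

## A. Proofs

### A.1. Upper Bounds

We use three published results.

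- **Bernstein's inequality** (Boas, 1954, Chapter 11). A continuous function bounded by $U$ on $\mathbb R$, with Fourier transform supported in $[-1/h,1/h]$, extends to an entire function. Its $j$th derivative is bounded by $Uh^{-j}$ on $\mathbb R$.
- **Lower tail of the Gram matrix** (Oliveira, 2016, Theorem 1.1). Under A2, the empirical Gram matrix of at least $C\kappa d$ scenarios is $\succeq I/2$ with probability at least $7/8$.
- **Poisson variance identity** (Last and Penrose, 2011, Theorem 1.1). Let $F$ be a square-integrable function of a Poisson process with intensity measure $\mu$. Let $\Delta_xF$ be the change in $F$ when a point $x$ is added. Then

$$\mathbb E|F-\mathbb EF|^2=\sum_{j\ge1}\frac1{j!}\int\big|\mathbb E[\Delta_{x_1}\cdots\Delta_{x_j}F]\big|^2\,d\mu^{\otimes j}. \tag{A.1}$$

For complex $F$, apply the identity to the real and imaginary parts.

**Proof of Lemma 1.** Put $h=sw$ and $g_h(x)=\mathbb E[f(x+h\xi)]$. The derivative of $g_h$ is the convolution of $f'$ with the density of $h\xi$. It is bounded by $U$, and its Fourier transform is supported in $[-1/h,1/h]$. Hence $g_h$ is entire, and

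$$|g_h^{(j)}|\le Uh^{1-j}\quad\text{on }\mathbb R,\qquad j\ge1.$$

For complex $x$, Taylor expansion at zero gives $|g_h^{(j)}(x)|\le Uh^{1-j}e^{|x|/h}$ and $|g_h(x)|\le|f(0)|+Uh(\pi+e^{|x|/h})$.

Since $\|\Phi\|/h$ is bounded and $\mathbb Eh<\infty$, the function $G(z)=\mathbb E[g_h(\Phi z)]$ is entire and may be differentiated under the expectation. Moreover, for some finite $A$,

$$\|\nabla^jG(z)\|\le A^{j+1}e^{A\|z\|},\qquad z\in\mathbb C^d,\ j\ge0. \tag{A.2}$$

For real $r$ we have $\nabla^jG(r)=\mathbb E[g_h^{(j)}(\Phi r)\Phi^{\otimes j}]$. Therefore

$$\|\nabla^jG(r)\|^2=\mathbb E\big[g_h^{(j)}(\Phi r)\,g_{h'}^{(j)}(\Phi'r)\,K^j\big]\le U^2\,\mathbb E\big[(hh')^{1-j}|K|^j\big],$$

which is (6).

Finally, $(G(r)-\alpha)^2\le U^2\,\mathbb E[(\Phi(r-r^*)-M+h\xi)^2]$. The three terms inside the square are orthogonal, and (5) follows. ∎

**Proof of Lemma 2.** Let $t=2R$ and $\psi(x)=e^x-1-x$. We will use

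$$\Lambda\le\frac R{\sqrt d}\le\sqrt R\le R,\qquad \psi(\Lambda)\le\frac{(e^\Lambda-1)^2}2=\frac{R^2}{2d}. \tag{A.3}$$

*Step 1: truncation.* Split each group into a large part $\Phi_j^\sharp=\Phi_j\mathbb I_{\{\|\Phi_j\|^2>t\}}$ and a small part $\Phi_j^\flat=\Phi_j-\Phi_j^\sharp$. Then $T=\|\Phi^\sharp\|^2$.

Let $p_j=\mathbb P(\|\Phi_j\|^2>t)$. Markov's inequality for the maximum gives $\prod_j(1-p_j)\ge1/2$, so $\sum_jp_j\le\log2<1$. Restricting the maximum to the events on which exactly one group is large, we obtain

$$R\ge\sum_j\mathbb E\|\Phi_j^\sharp\|^2\prod_{l\ne j}(1-p_l)\ge\tfrac12\mathbb ET.$$

Thus $\mathbb ET\le t$ and $\mathbb E[w^2]\le16D$. Also $\|\Phi\|^2\le Q(t+T)=Q\Lambda w^2/4$, so $w$ is admissible.

Bessel's inequality gives $\|\mathbb E\Phi\|\le1$ and $\|\mathbb E\Phi_j^\sharp\|^2\le p_j$. Hence $\|\mathbb E\Phi^\sharp\|\le1$ and $\|\mathbb E\Phi^\flat\|\le2$. Each part of each group has second moment matrix $\preceq I$.

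*Step 2: decomposition.* Write $K=K^{\flat\flat}+K^{\sharp\flat}+K^{\flat\sharp}+K^{\sharp\sharp}$, where the superscripts indicate the parts of $\Phi$ and $\Phi'$ used. We have $ww'=4a$, where

$$a=\frac{\sqrt{(t+T)(t+T')}}\Lambda .$$

The function $\Psi$ is convex in $x$, homogeneous of degree one, and nonincreasing in $a$. The first two properties show that $\Psi(K;4a)$ is at most the sum of the four terms $\Psi(K^{\cdot\cdot};a)$.

We use the usual estimate behind Bennett's inequality. If $Z_j$ are independent and $|Z_j|\le H$, then

$$\mathbb E\exp\Big(\frac\Lambda H\Big|\sum_jZ_j\Big|\Big)\le2\exp\Big(\frac\Lambda H\Big|\sum_j\mathbb EZ_j\Big|+\frac{\psi(\Lambda)}{H^2}\sum_j\mathbb EZ_j^2\Big). \tag{A.4}$$

This follows from $e^{\Lambda y}\le1+\Lambda y+\psi(\Lambda)y^2$ for $|y|\le1$.

*Step 3: two small parts.* The $Q$ summands of $K^{\flat\flat}$ are independent and bounded by $H=t$. Their means sum to $\|\mathbb E\Phi^\flat\|^2\le4$, and their second moments sum to at most $d$. By (A.3), the exponent on the right of (A.4) is at most $2+1/8$. Since $a\ge t/\Lambda$ and $2e^{17/8}<17$,

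$$\mathbb E\Psi(K^{\flat\flat};a)\le17t/\Lambda=34D.$$

*Step 4: one large part.* Condition on $\omega$ and take $H=\sqrt{t(t+T)}$. The summands of $K^{\sharp\flat}$ are independent and bounded by $H$. Their means sum to at most $2\sqrt T$ in absolute value, and their second moments sum to at most $T$. The exponent in (A.4) is at most

$$\frac{2\Lambda}{\sqrt t}+\frac{\psi(\Lambda)}t\le\sqrt2+\frac14<\frac{17}8.$$

Since $a\ge H/\Lambda$ and $\mathbb EH\le\sqrt2\,t$, we get $\mathbb E\Psi(K^{\sharp\flat};a)\le49D$. The same bound holds for $K^{\flat\sharp}$.

*Step 5: two large parts.* Let $x=K^{\sharp\sharp}$. Then $|x|\le\sqrt{TT'}\le\Lambda a$. Independence of the summands gives $\mathbb Ex^2\le d+\|\mathbb E\Phi^\sharp\|^4\le2d$. Since $\psi(y)/y^2$ is increasing and $a\ge t/\Lambda$,

$$\Psi(x;a)=|x|+a\,\psi(|x|/a)\le|x|+\frac{\psi(\Lambda)x^2}{\Lambda t}.$$

The expectation is at most $\sqrt{2d}+D/2\le2D$.

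Adding the bounds gives $V(w)\le(16\pi^2+34+98+2)D\le300D$. ∎

**Proof of Lemma 3.** The vector $\Phi^\top(Y-\Phi r^*)$ has mean zero and expected squared norm at most $d\tau^2$. Its average over a block therefore has squared norm at most $8d\tau^2/n_0$ with probability at least $7/8$.

Combine this with the Gram matrix bound. With probability at least $3/4$, the block's fit lies within $\rho=\sqrt{32d\tau^2/n_0}$ of $r^*$. Call such a fit good. Taking $C_0\ge288$ ensures $3\rho\le\tau/\sqrt\kappa$.

If there are $l=\lfloor n/(2n_0)\rfloor$ blocks, Hoeffding's inequality shows that more than half of the fits are good with probability at least $1-e^{-l/8}$. In that case the ball around any good fit has radius at most $2\rho$. The selected ball is no larger and must contain a good fit. Hence $\|r_0-r^*\|\le3\rho$. ∎

**Proof of Theorem 1.** Condition on a value of $r_0$ with $\|r_0-r^*\|\le\tau/\sqrt\kappa$. Extend $X_1,\dots,X_{\lfloor n/2\rfloor}$ to an infinite i.i.d. sequence, so that (4) is defined for every $N$.

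We have $\mathbb EX=r^*-r_0$. For a unit vector $u$, the inequalities of Minkowski and Cauchy–Schwarz give

$$\big(\mathbb E(u^\top X)^2\big)^{1/2}\le\tau+\sqrt\kappa\,\|r_0-r^*\|\le2\tau .$$

Thus $S\triangleq\mathbb E[XX^\top]\preceq4\tau^2I$.

For a function $H$ satisfying a bound of the form (A.2), let $\hat H$ denote (4) with $H$ in place of $G$. Then $|\hat H|$ is at most a constant times $\prod_{i\le N}(1+A\|X_i\|/\lambda)$, which is square integrable. Since $\mathbb E\binom Nj=\lambda^j/j!$,

$$\mathbb E\hat H=\sum_{j\ge0}\frac1{j!}\nabla^jH(r_0)[(\mathbb EX)^{\otimes j}]=H(r_0+\mathbb EX). \tag{A.5}$$

In particular, $\mathbb E\hat G=G(r^*)$.

The points $X_1,\dots,X_N$ form a Poisson process whose intensity is $\lambda$ times the law of $X$. Adding a point $x$ changes $\hat H$ by the statistic (4) associated with $\lambda^{-1}x^\top\nabla H$. Iterating and using (A.5),

$$\mathbb E[\Delta_{x_1}\cdots\Delta_{x_j}\hat G]=\lambda^{-j}\nabla^jG(r^*)[x_1,\dots,x_j].$$

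Now (A.1), the bound $S/\lambda\preceq s^2I$, and (6) give

$$\operatorname{Var}\hat G=\sum_{j\ge1}\frac{\langle\nabla^jG(r^*),S^{\otimes j}\nabla^jG(r^*)\rangle}{\lambda^jj!}\le\sum_{j\ge1}\frac{s^{2j}\|\nabla^jG(r^*)\|^2}{j!}\le U^2s^2\,\mathbb E\Psi(K;ww').$$

Together with (5), this yields

$$\mathbb E(\hat G-\alpha)^2\le U^2\mathbb E[M^2]+U^2s^2V(w).$$

Projection onto an interval containing $\alpha$ does not increase the error.

If $N>n/2$, or if $r_0$ is not as assumed, the squared error is at most $4U^2B^2$. The first event has probability at most $(e/4)^\lambda\le e^{-n/12}$, and Lemma 3 bounds the second. Lemma 2 now gives (7).

For the final statement, $r_0=0$ gives $S=\mathbb E[Y^2\Phi^\top\Phi]\preceq\tau^2I$ directly, and Lemma 3 is not needed. ∎

**Proof of Corollary 1.** The entries of $\Sigma$ are polynomials in finitely many moments. These are the means of products of the forms $Y\phi$, $Y^2\phi\phi$, $Y\phi\phi\phi$ and $\phi\phi\phi\phi$, where each $\phi$ is a basis function. All these products are integrable under A1–A3.

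Set aside $\lfloor\sqrt n\rfloor$ observations. Estimate each moment by its sample mean, replacing summands larger than $\log n$ in absolute value by zero. Substitute these estimates into the polynomials to obtain $\tilde\Sigma$. By dominated convergence and Hoeffding's inequality,

$$\mathbb P(\|\tilde\Sigma-\Sigma\|_{\rm op}>\epsilon)=o(n^{-3}).$$

Run the algorithm on the remaining data with $\tau^2=\|\tilde\Sigma\|_{\rm op}+\epsilon$ and $B=n$. For large $n$, Theorem 1 applies conditionally outside the exceptional event, with $\tau^2\le\|\Sigma\|_{\rm op}+2\epsilon$. On that event the squared error is at most $4U^2n^2$. ∎

**Proof of Theorem 2.** Condition on $r_0$ and extend the sample as in the proof of Theorem 1. Let $\bar X=X\mathbb I_{\{\|X\|\le b\}}$ and $\bar r=r_0+\mathbb E\bar X$. By Cauchy–Schwarz,

$$\|\bar r-r^*\|^2\le4\tau^2\,\mathbb P(\|X\|>b).$$

Also $\|X\|\le\|\Phi\||Y-\Phi r^*|+\tau\|\Phi\|^2$. Applying (5) at $\bar r$ therefore produces the additional term in the statement. That term is $o(1/n)$, because the last bound on $\|X\|$ is square integrable and $b^2$ is proportional to $n$. It remains to find the mean and bound the variance of $G(W)$.

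*Mean.* The multiplier $\beta=2e^{\mathrm i\vartheta}$ satisfies $\mathbb E\beta=1$ and $\mathbb E\beta^l=0$ for $l\ge2$. Thus $\mathbb EH(y+\beta x)=H(y)+x^\top\nabla H(y)$ for every entire $H$. Averaging over the angles one at a time and applying (A.5) to $\bar X$ gives

$$\mathbb EG(W+z)=G(\bar r+z),\qquad z\in\mathbb C^d .$$

*Variance.* By (A.2), $G(W)$ is square integrable. Apply (A.1) to the Poisson process of the points $z_i=\beta_i\bar X_i/\lambda$. With $l=l_1+\dots+l_j$, the preceding identity and Taylor's formula give

$$\mathbb E[\Delta_{z_1}\cdots\Delta_{z_j}G(W)]=\sum_{l_1,\dots,l_j\ge1}\frac{\nabla^lG(\bar r)[z_1^{\otimes l_1},\dots,z_j^{\otimes l_j}]}{l_1!\cdots l_j!}.$$

The joint density of $j$ angles is at most $2^j$ times the uniform density. Under the uniform density, the terms of this sum are orthogonal. Moreover,

$$\mathbb E(\bar X\bar X^\top)^{\otimes l_i}\preceq4\tau^2b^{2(l_i-1)}I.$$

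Put $\sigma^2=32\tau^2/\lambda=s^2/8$, so that $4b^2/\lambda^2=\sigma^2/\nu$. In (A.1), index $i$ then contributes a factor of at most

$$\frac{2\lambda\cdot4\tau^2b^{2(l_i-1)}(4/\lambda^2)^{l_i}}{(l_i!)^2}\le\frac{\nu(\sigma^2/\nu)^{l_i}}{l_i!}.$$

Consequently,

$$\mathbb E|G(W)-G(\bar r)|^2\le\sum_{l\ge1}c_l\|\nabla^lG(\bar r)\|^2,\qquad\text{where}\quad\sum_{l\ge0}c_ly^l=\exp\big(\nu(e^{\sigma^2y/\nu}-1)\big).$$

The coefficients $c_l$ are nonnegative. Evaluate the series at $\sigma^2y=\min(l,\nu)$ and use $e^x-1\le2x$ on $[0,1]$. This gives

$$c_l\le\frac{(e^2\sigma^2)^l}{\min(l,\nu)^l}\le s^{2l}\Big(\frac1{l!}+\frac1{\nu^l}\Big).$$

Since $|K|/(ww')\le\nu/2$, inequality (6) bounds the variance by $U^2s^2\big(\mathbb E\Psi(K;ww')+\mathbb E[w^2]\big)$. Taking the real part does not increase the error. The proof ends as for Theorem 1. ∎

### A.2. Lower Bounds

**Proof of Proposition 1.** Condition on scenarios for which $\hat\Gamma$ is invertible. Then $\hat r\sim N(0,\tau^2\hat\Gamma^{-1}/n)$. The conditional mean of $\hat\alpha_{\rm REG}$ is therefore at least

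$$\frac{\tau\,\mathbb E\|\Phi\|}{\sqrt{2\pi n\|\hat\Gamma\|_{\rm op}}}.$$

Since $\alpha=0$ and $\hat\Gamma\to I$ almost surely, Jensen's inequality and Fatou's lemma give the claim. ∎

The next lemma is a form of Le Cam's method.

**Lemma 4.** *Let $\pi_0,\pi_1$ be priors on problems, with $\alpha=0$ almost surely under $\pi_0$. Let $\mathcal E$ be an event determined by the scenarios. Let $v$ be the total variation distance between the two laws of the data given $\mathcal E$. Then, for $\gamma>0$,*

$$\mathcal M(f)\ge\frac{\gamma^2}4\,\mathbb P(\mathcal E)\,\big[\pi_1(\alpha\ge\gamma)-\pi_0(\mathcal P^c)-\pi_1(\mathcal P^c)-v\big].$$

**Proof.** Condition on $\mathcal E$, which is independent of the problem. Let $P_0$ be the sub-probability law of the data under $\pi_0$ restricted to $\mathcal P$. Let $P_1$ be that under $\pi_1$ restricted to $\mathcal P\cap\{\alpha\ge\gamma\}$. The mass of $\min(P_0,P_1)$ is at least the bracket in the statement.

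The worst-case MSE of any estimator is at least

$$\frac{\mathbb P(\mathcal E)}2\Big(\int\hat\alpha^2\,dP_0+\int\big((\gamma-\hat\alpha)^+\big)^2\,dP_1\Big).$$

Now use $x^2+((\gamma-x)^+)^2\ge\gamma^2/2$. ∎

**Proof of Theorem 3.** For (a) and (b), let $L=\Phi r$ and let the inner samples be $N(L,m\tau^2)$. Then $Y\mid\omega\sim N(\Phi r,\tau^2)$, and the problem belongs to $\mathcal P$ whenever $\|r\|\le B$.

Take $\mathcal E=\{\hat\Gamma\preceq4I\}$, $s_0^2=\tau^2/(4n)$ and $Z\sim N(r,s_0^2I)$. On $\mathcal E$, the $n\times d$ design matrix $\mathbf\Phi$ satisfies $s_0^2\mathbf\Phi\mathbf\Phi^\top\preceq\tau^2I$. The responses can therefore be generated by adding Gaussian noise, independent of $Z$ and $r$, to $\mathbf\Phi Z$. Hence $v\le\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence of the law of $Z$ under $\pi_1$ from its law under $\pi_0$.

*(a)* Under $\pi_0$ let $r=0$. Under $\pi_1$ let $r$ have independent coordinates $\pm a$ with equal probabilities, where $a^4=s_0^4/(1000d)$. Both priors are supported in $\mathcal P$. We have

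$$1+\chi^2=\cosh(a^2/s_0^2)^d\le e^{1/2000},$$

so $v\le1/50$.

For fixed $\omega$, the variable $\Phi r$ is symmetric under $\pi_1$. Its variance is $a^2\|\Phi\|^2$, and its fourth moment is at most $3a^4\|\Phi\|^4$. The inequalities of Hölder and Minkowski give, respectively,

$$\mathbb E_{\pi_1}\alpha\ge\frac{a\,\mathbb E\|\Phi\|}{2\sqrt3},\qquad(\mathbb E_{\pi_1}\alpha^2)^{1/2}\le\frac{a\,\mathbb E\|\Phi\|}{\sqrt2}.$$

By the Paley–Zygmund inequality, $\pi_1(\alpha\ge\gamma)\ge1/24$ for $\gamma=a\,\mathbb E\|\Phi\|/(4\sqrt3)$. Lemma 4 proves (a).

*(b)* Note that $QJ/2\le d\le QJ$. If $J<Q$, then $D\le(1+\sqrt2)\sqrt d$ by (2), and (a) suffices. Assume $J\ge Q$.

We will put all coefficients on a lattice and then move a fraction of order $1/Q$ of them to the midpoints. The change is hard to detect, but it moves the total loss off the lattice in a constant fraction of scenarios.

*Parametrization.* In each coordinate, arrange $2\lfloor J/2\rfloor$ cells into pairs. For each pair $i$, let $e_i$ be the difference of the two cell indicators. These $d'=Q\lfloor J/2\rfloor\le d$ functions are orthogonal, lie in the span of the basis, and have squared norm $2/J$.

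For $L=\sum_i\theta_ie_i$, observing $Z$ is equivalent to observing independent variables $N(\theta_i,\sigma^2)$, where $\sigma^2=Js_0^2/2$. Set

$$q=\frac1{100}\sqrt{\frac QJ},\qquad a^2=\frac{\pi^2\sigma^2}{4\log(1/q)},\qquad f(x)=\operatorname{dist}(x,2a\mathbb Z).$$

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $\mu_0$ and $\mu_1$ be the probability measures on $2a\mathbb Z$ and $a+2a\mathbb Z$, respectively, with weights proportional to $\varphi_\sigma$. Under $\pi_0$, the $\theta_i$ are i.i.d. with law $\mu_0$. Under $\pi_1$, they are i.i.d. with law $(1-\frac1{2Q})\mu_0+\frac1{2Q}\mu_1$.

*Separation.* Under $\pi_0$, $\alpha=0$. Under $\pi_1$, $f(L)$ equals $a$ when $L$ is an odd multiple of $a$, and equals zero otherwise.

Under the joint law of $\theta$ and $\omega$, the contributions of the $Q$ risk factors to $L$ are independent. Each is an odd multiple of $a$ with probability

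$$p_*=\frac{\lfloor J/2\rfloor}{QJ}\in\Big[\frac1{3Q},\frac1{2Q}\Big].$$

Hence

$$\mathbb E_{\pi_1}\alpha=\frac a2\big(1-(1-2p_*)^Q\big)\ge\frac a2(1-e^{-2/3})\ge\frac a5 .$$

Since $0\le\alpha\le a$, it follows that $\pi_1(\alpha\ge a/10)\ge1/9$.

*Indistinguishability.* For $\varsigma^2\ge\sigma^2/2$ and any real $x$, Poisson summation gives

$$\Big|2a\sum_{\theta\in2a\mathbb Z}\varphi_\varsigma(\theta-x)-1\Big|\le2\sum_{l\ge1}q^{l^2}\le3q .$$

We also have

$$\varphi_\sigma(\theta)\varphi_\sigma(z-\theta)=\varphi_{\sqrt2\sigma}(z)\,\varphi_{\sigma/\sqrt2}(\theta-z/2).$$

Let $g_0$ and $g_1$ be the densities of $\mu_0*\varphi_\sigma$ and $\mu_1*\varphi_\sigma$. Apply the summation bound to their numerators and normalizing constants. Both $g_0/\varphi_{\sqrt2\sigma}$ and $g_1/\varphi_{\sqrt2\sigma}$ then lie between $(1-3q)/(1+3q)$ and its reciprocal. As $q\le1/100$, we obtain $|g_1/g_0-1|\le13q$. Therefore

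$$1+\chi^2\le\Big(1+\frac{(13q)^2}{4Q^2}\Big)^{d'}\le\exp\Big(\frac{169}{80000}\Big),$$

and $v\le1/40$.

*Membership in $\mathcal P$.* The same density bounds give $\mathbb E\theta_i^2\le4\sigma^2$ under either prior. Thus

$$\mathbb E\|r\|^2\le\frac{8d'\sigma^2}J\le\frac{d\tau^2}n\le\frac{B^2}{100},$$

and each prior gives $\mathcal P^c$ probability at most $1/100$.

Lemma 4 with $\gamma=a/10$ now gives $\mathcal M(f)\ge ca^2$. Finally, $J/\sqrt d\ge\sqrt{J/Q}\ge1$ implies $\log(1/q)\le C\Lambda$. Hence $a^2\ge c\tau^2D/n$.

*(c)* Assume $\eta>0$. Under $\pi_0$, let $L=0$ and let $Y=\pm\eta$ with equal probabilities. This problem is in $\mathcal P$.

For $\pi_1$, partition the scenario space into $l$ cells of equal probability. Let $L=\pm\eta$ with an independent fair sign on each cell, and let $Y=L$. The two laws of the data agree when the scenarios occupy distinct cells. With $\mathcal E$ the whole space, this gives $v\le n^2/l$. By symmetry, $\pi_1(\alpha\ge\eta/2)\ge1/2$.

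Under $\pi_1$ we have

$$\mathbb E[M^2]\le\mathbb E[L^2]=\eta^2,\qquad\Sigma\preceq(\eta+\sqrt\kappa\|r^*\|)^2I.$$

Cauchy–Schwarz on each cell gives $\mathbb E_{\pi_1}\|r^*\|^2\le\eta^2d/l$. Hence $\pi_1(\mathcal P^c)\to0$ as $l\to\infty$. Apply Lemma 4 with $\gamma=\eta/2$ and pass to the limit. ∎

**Proof of Corollary 2.** Since $QJ/2\le d\le QJ$, we have $D\asymp J/\log(1+\sqrt{J/Q})$.

For a unit vector $u$, the function $\Phi u$ is a constant of modulus at most one plus a sum of independent centered step functions. That sum has fourth moment at most $3+J$, so $\kappa\le CJ$. The condition on $n$ then makes the last term of (7) at most $C\tau^2/n$. This proves the upper bound.

The condition on $n$ also implies $n\ge100d$ and $n\ge d\log(2d)$. Because $\|\Phi\|^2\equiv d$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

$$\mathbb P(\|\hat\Gamma\|_{\rm op}\ge4)\le d\,(e^3/4^4)^{n/d}\le1/2.$$

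Parts (b) and (c) of Theorem 3 give the lower bound. ∎

### A.3. The Quadratic Basis

**Proof of Proposition 2.** The kernel $K$ does not depend on the choice of orthonormal basis. In the Hermite basis,

$$K=1+\omega^\top\omega'+\tfrac12\big((\omega^\top\omega')^2-\|\omega\|^2-\|\omega'\|^2+p\big).$$

In particular, $\|\Phi\|^2=1+(\|\omega\|^4+p)/2$. This shows that $w$ is admissible and that $(\mathbb E\|\Phi\|)^2\ge p^2/2\ge d/6$, where $d=(p+1)(p+2)/2$.

Put $a=4(p+\|\omega\|^2+\|\omega'\|^2)$ and $Z=\omega^\top\omega'/\|\omega\|$. Then $a\le ww'$ and

$$\frac{|K|}a\le\frac12+\frac{Z^2}4.$$

Given $\omega$, the variable $Z$ is standard normal, and $\|\omega'\|^2-Z^2$ is independent of $Z$ with mean $p-1$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$ and $\mathbb E[Z^2e^{Z^2/4}]=2\sqrt2$,

$$\mathbb E\Psi(K;ww')\le\mathbb E\big[a\,e^{1/2+Z^2/4}\big]=4\sqrt{2e}\,(3p+1)\le38p .$$

Also $\mathbb E[w^2]=16p+8\le24p$. Therefore $V(w)\le275p\le400\sqrt d$. ∎
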